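# A Zero–One Law and Exact Convergence Rates for Online Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Online sliced inverse regression tracks a dimension reduction subspace by taking one gradient step on a running kernel matrix for each new observation. Cai, Li and Zhu (2020) stated that this learner converges almost surely for independent and identically distributed data, distinct eigenvalues and step sizes $C/t$. In this paper we determine when it converges and how fast. For covariates with a density, any initial value and any positive step sizes, the probability of converging to the target is one if the step sizes have an infinite sum, and zero otherwise. Eigenvalues may coincide, and either the link function may drift or the data may be serially dependent. For independent and identically distributed data and step sizes $C/t$, we find the exact almost sure rate and the limit behavior for every $C$. Below an explicit threshold the learner is not root-$t$ consistent, and above it the learner is strictly less efficient than the batch learner. We also characterize the step sizes that make the two learners asymptotically equivalent.

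**Keywords:** Dimension reduction, law of the iterated logarithm, online learning, saddle avoidance, sliced inverse regression, zero–one law.

## 1. Introduction

Regression data often arrive as a stream, and a low dimensional summary of the covariates has to be kept up to date without revisiting old observations. Let $Y$ be a response and $x\in\mathbb R^p$ a covariate vector. Sufficient dimension reduction looks for a $p\times K$ matrix $B$, with $K<p$, such that

$$Y\perp\!\!\!\perp x\mid B^\top x. \tag{1}$$

The object of interest is $\mathcal S=\operatorname{span}(B)$. Sliced inverse regression (Li, 1991) recovers it as the leading eigenspace of a kernel matrix built from slices of the response.

Cai, Li and Zhu (2020) made this procedure fully online. They update the kernel matrix by recursive least squares and apply to it the gradient iteration of Oja and Karhunen (1985). Their main result, Theorem 3 of that paper, asserts almost sure convergence to the column space of the population kernel. It assumes independent and identically distributed (i.i.d.) observations, distinct nonzero eigenvalues and step sizes $C/t$, and it gives no rate. Cheng, Cui and Xu (2020) stated an almost sure convergence theorem for a sparse variant. For nonlinear relatives, Cui et al. (2023) and Yao and Xiong (2026) bounded the error of the exact eigenspace of the running kernel, which is a different object from the iterate.

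Much more is known about Oja's iteration when every step uses a fresh observation. There are finite sample bounds (Balsubramani et al., 2013; Huang et al., 2021), extensions to Markov data (Kumar and Sarkar, 2023) and inferential procedures (Xu and Li, 2026). These do not apply here, because each step reuses the whole past. The closest general result is that of Monnez and Skiredj (2021), who proved almost sure convergence of Oja-type processes whose driving matrices converge to a fixed matrix.

We sharpen the theorem of Cai, Li and Zhu in three ways, without changing their recursion.

1. We prove a zero–one law: the learner converges to $\mathcal S$ with probability one if the step sizes have an infinite sum, and with probability zero otherwise. The steps need not be square summable, monotone or bounded. Two moments suffice, eigenvalues may coincide, and the kernel matrices need not converge.
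2. We obtain an almost sure rate that allows the link function to drift. For i.i.d. data and steps $C/t$, we obtain the exact rate for every $C>0$.
3. We give a necessary and sufficient condition on the steps for asymptotic equivalence with the batch learner. No sequence $C/t$ satisfies it, whereas every constant sequence does.

The main difficulty is to exclude convergence to a saddle from an initial value that may depend on the data. Existing saddle avoidance arguments typically use either martingale noise that keeps exciting the unstable directions (Pemantle, 1990; Brandière and Duflo, 1996) or an absolutely continuous initial value (see Qiu et al., 2026, for a recent treatment). Here the noise tends to zero and is not a martingale difference, and the usual initial value is a pilot estimate. Appendix C of Cai, Li and Zhu (2020) handles this point by requiring the kernel error to exceed a fixed level with probability bounded away from zero. That is incompatible with the consistency of the kernel estimate, so we do not rely on their proof.

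Our argument compares two streams that differ in a single covariate vector. An exact identity shows that, for suitable displacements, the learner cannot fail on both. Fubini's theorem then shows that failure has probability zero. The supporting tools are classical: invariant cones, the Lagrange identity for a linear recursion and its adjoint, and the slicing of a measure along lines (Davydov et al., 1998). The three rate regimes have well-known counterparts for Robbins–Monro recursions (Major and Révész, 1973; Zhang, 2016), although the noise here is a running average.

Section 2 states the results, Section 3 works out examples, and Section 4 concludes. The proofs are in the appendices.

## 2. Convergence of Online Sliced Inverse Regression

We begin by recalling the learner. Fix slices $I_1,\dots,I_H$ and put $y_t=\{1(Y_t\in I_1),\dots,1(Y_t\in I_H)\}^\top$. With $\bar x_t$ and $\bar y_t$ denoting sample means, define

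$$\widehat\Sigma_t=\frac1t\sum_{i\le t}(x_i-\bar x_t)(x_i-\bar x_t)^\top,\qquad 
\widehat m_t=\widehat\Sigma_t^{-1}\,\frac1t\sum_{i\le t}(x_i-\bar x_t)y_i^\top,\qquad 
\widehat M_t=\widehat m_t\widehat m_t^\top .$$

A Moore–Penrose inverse is used while $\widehat\Sigma_t$ is singular. The step sizes $\gamma_t>0$ are deterministic.

**Algorithm 1** (Cai, Li and Zhu, 2020, Algorithm 2)

1. At a fixed time $t_0$, choose a $p\times K$ matrix $\widehat B_{t_0}$ with orthonormal columns.
2. For $t\ge t_0$, maintain $\widehat M_t$ by recursive least squares and set
$$\widehat B_{t+1}=\operatorname{orth}\{(I+\gamma_t\widehat M_t)\widehat B_t\}, \tag{2}$$
where orth denotes Gram–Schmidt orthonormalization.

In our indexing the original step size is $\gamma_t=C/(t+1)$. We take $B=(\beta_1,\dots,\beta_K)$ to have orthonormal columns and complete it to an orthogonal matrix $(B,V)$. Write $P=BB^\top$, $Q=I-P$ and $\widehat P_t=\widehat B_t\widehat B_t^\top$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The dimensions are fixed throughout.

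### 2.1 A Zero–One Law

We use the following conditions.

**(A1)** Either (i) the pairs $(x_t,Y_t)$ are independent and the $x_t$ are identically distributed, or (ii) the pairs belong to a stationary ergodic sequence indexed by $\mathbb Z$. The vector $x_t$ has mean $\mu$ and a positive definite covariance matrix $\Sigma$.

**(A2)** For each $t$, the pair $(x_t,Y_t)$ satisfies (1), and $E(x_t\mid B^\top x_t)$ is affine in $B^\top x_t$.

**(A3)** Let $m_t=t^{-1}\sum_{i\le t}\Sigma^{-1}\operatorname{cov}(x_i,y_i)$ and $M_t=m_tm_t^\top$. The $K$th largest eigenvalue of $M_t$ satisfies $\lambda_*:=\liminf_t\lambda_K(M_t)>0$.

**(A4)** The matrix $\widehat B_{t_0}$ is a measurable function of $\{(x_t,y_t):1\le t\le t_0\}$ and of a random element $U$ independent of the stream. In addition, one of the following holds.

- (a) Each $x_n$ has a conditional Lebesgue density given all the other $x_t$ and all the $y_t$.
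- (b) The matrix $\widehat B_{t_0}$ orthonormalizes a matrix that has a conditional Lebesgue density given the stream.

Under (A1)(i), the law of $Y_t$ given $B^\top x_t$ may change at every step. Condition (A2) is the usual model with the linearity condition, and (A3) requires coverage only on average. For a stationary stream, $M_t$ is a fixed matrix $M$. We use (A2) only to obtain $Qm_t=0$, so in the stationary case it can be dropped if $\mathcal S$ is defined as the column space of $M$.

For independent data, (A4)(a) says only that $x_t$ has a density. It also holds when $x_t$ is a stationary Gaussian autoregression with nonsingular innovations and $Y_t=f(B^\top x_t,\xi_t)$, with i.i.d. errors $\xi_t$ independent of the covariates. It permits any initial value, including the pilot estimate and a subspace orthogonal to $\mathcal S$. Condition (A4)(b) covers all other designs. It is met by adding an arbitrarily small Gaussian matrix to the pilot estimate. Section 3.2 shows that (a) and (b) cannot both be omitted.

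**Theorem 1** *Under (A1)–(A4), for every sequence of positive step sizes,*

$$\Pr(\widehat P_t\to P)=\begin{cases}1,&\sum_t\gamma_t=\infty,\\ 0,&\sum_t\gamma_t<\infty.\end{cases}$$

Thus only one of the two Robbins–Monro conditions matters for this learner. The case (A4)(b) is comparatively easy and, for stationary data, close to Monnez and Skiredj (2021). The substance of the theorem is the case (A4)(a).

### 2.2 Rates of Convergence

Write $\delta_t=(t^{-1}\log\log t)^{1/2}$ for large $t$. The first rate allows the link function to drift.

**Theorem 2** *Assume (A1)(i), (A2)–(A4) and $E|x_1|^4<\infty$. Suppose $C=\liminf_t t\gamma_t\in(0,\infty]$. Then for every $0<a<C\lambda_*$,*

$$\|\widehat P_t-P\|=O(\delta_t+t^{-a})\quad\text{almost surely}.$$

For i.i.d. data the rate can be identified exactly. We measure the error by

$$Z_t=V^\top\widehat B_t(B^\top\widehat B_t)^{-1},$$

setting $Z_t=0$ if the inverse does not exist. When it exists, $\operatorname{span}(\widehat B_t)=\operatorname{span}(B+VZ_t)$, and the singular values of $Z_t$ are the tangents of the principal angles. As $\widehat P_t\to P$,

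$$\|\widehat P_t-P\|_F^2=\{2+o(1)\}\|Z_t\|_F^2,\qquad 1-|\det(B^\top\widehat B_t)|=\{1/2+o(1)\}\|Z_t\|_F^2 .$$

In the i.i.d. case write $m=m_t$. Choose $B$ so that $M=B\Lambda B^\top$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ and $\lambda_1\ge\dots\ge\lambda_K>0$. Define

$$e_i=y_i-Ey_i-m^\top(x_i-\mu),\qquad \psi_i=V^\top\Sigma^{-1}(x_i-\mu)e_i^\top m^\top B\Lambda^{-1}.$$

Let $\Omega=\operatorname{cov}(\operatorname{vec}\psi_1)$. Its block $\Omega_{jk}$ is the covariance between columns $j$ and $k$ of $\psi_1$.

**Theorem 3** *Assume (A1)–(A4), i.i.d. observations and $E|x_1|^4<\infty$. Let $\gamma_t=C/t+O(t^{-2})$ with $C>0$, and put $a_j=C\lambda_j$.*

*(i) If $a_K>1/2$, let $\Omega_C$ have blocks $\dfrac{a_j+a_k}{a_j+a_k-1}\Omega_{jk}$. Then*

$$\sqrt t\,\operatorname{vec}Z_t\Rightarrow N(0,\Omega_C),\qquad 
\limsup_{t\to\infty}\frac{t\|Z_t\|_F^2}{2\log\log t}=\|\Omega_C\|\quad\text{a.s.}$$

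*(ii) If $a_K=1/2$, let $\Omega_\circ$ have blocks $\Omega_{jk}1(\lambda_j=\lambda_k=\lambda_K)$. Then*

$$\sqrt{t/\log t}\,\operatorname{vec}Z_t\Rightarrow N(0,\Omega_\circ),\qquad 
\limsup_{t\to\infty}\frac{t\|Z_t\|_F^2}{2\log t\,\log\log\log t}=\|\Omega_\circ\|\quad\text{a.s.}$$

*(iii) If $a_K<1/2$, then $t^{a_K}Z_t$ converges almost surely to a finite random matrix $W$. If $\Omega_{KK}\ne0$, then $W\neq0$ almost surely.*

*If $x_1$ has a density, then $\Omega$ is positive definite, so the rate is exact in all three cases.*

In particular, neither the term $\delta_t$ nor the limiting exponent $C\lambda_*$ in Theorem 2 can be improved in general. Part (iii) shows that a good pilot estimate does not remove the slow rate.

### 2.3 Comparison with the Batch Learner

Let $\widetilde P_t$ project onto the leading $K$ eigenvectors of $\widehat M_t$, and define $\widetilde Z_t$ from these eigenvectors in the same way as $Z_t$. This is the batch learner for the same kernel. Lemma 10 below gives $\sqrt t\,\operatorname{vec}\widetilde Z_t\Rightarrow N(0,\Omega)$.

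The blocks of $\Omega_C-\Omega$ are

$$\frac{\Omega_{jk}}{a_j+a_k-1}=\int_0^1u^{a_j-1}\,\Omega_{jk}\,u^{a_k-1}\,du .$$

Hence $\Omega_C-\Omega$ is positive definite whenever $\Omega$ is, and steps $C/t$ lose efficiency for every $C$. The next result identifies the steps that reproduce the batch learner.

**Theorem 4** *Assume (A1)–(A4), i.i.d. observations, $E|x_1|^4<\infty$ and $\Omega\ne0$. Then $\sqrt t(\widehat P_t-\widetilde P_t)\to0$ in probability if and only if*

$$\lim_{t\to\infty}\sum_{t\le s<(1+h)t}\gamma_s=\infty\quad\text{for every }h>0. \tag{3}$$

*In that case $\sqrt t\,\operatorname{vec}Z_t\Rightarrow N(0,\Omega)$.*

For nonincreasing steps, (3) is equivalent to $t\gamma_t\to\infty$. It holds for $\gamma_t=Ct^{-\alpha}$ with any $C>0$ and $0\le\alpha<1$. Such a choice needs no knowledge of the eigenvalues and leaves the cost of an update unchanged.

## 3. Examples

### 3.1 Gaussian Covariates

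If $\Sigma=I$, then $m^\top m\preceq\operatorname{cov}(y_1)\preceq\operatorname{diag}(Ey_1)$. With $H$ equiprobable slices this gives $\lambda_1\le1/H$. For standardized covariates with a density, the step size $1/t$ is therefore never root-$t$ consistent when $H\ge3$.

Consider the first simulation model of Cai, Li and Zhu (2020), $Y=X_1+X_2+\xi$, with independent standard normal covariates and error. Take five equiprobable slices. If $\phi$ is the standard normal density and $-\infty=q_0<\dots<q_5=\infty$ are its quintiles, then

$$\lambda_1=\frac23\sum_{h=1}^5\{\phi(q_{h-1})-\phi(q_h)\}^2\approx0.12 .$$

With $C=1$ the error has exact order $t^{-\lambda_1}$. Root-$t$ consistency requires $C>1/(2\lambda_1)\approx4.2$. At $C=10$ the asymptotic variance is about $1.72$ times that of the batch learner.

For a drifting example, let $Y_t=c_t(X_{t1}+X_{t2})+\xi_t$ with an arbitrary deterministic sequence $c_t\in[1,2]$. The covariance between $X_{t1}+X_{t2}$ and the indicator of the top slice is bounded below by a positive constant, so (A3) holds. Although $M_t$ need not converge, Theorem 2 gives the rate $\delta_t$ for any constant step size.

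### 3.2 A Discrete Design

**Proposition 5** *There is a bounded i.i.d. stream satisfying (A1)–(A3), with distinct nonzero eigenvalues, for which the following holds. For every $t_0\ge4$ and all step sizes, Algorithm 1 started at the leading $K$ eigenvectors of $\widehat M_{t_0}$ fails with positive probability to converge to the column space of $M$.*

The example is given in Appendix E. Its covariates have finite support, so its subspace $\mathcal S$ satisfies (1) and equals the column space of $M$, but is not a minimal dimension reduction subspace. By Theorem 1, an arbitrarily small Gaussian perturbation of the initial value restores convergence whenever $\sum_t\gamma_t=\infty$.

## 4. Concluding Remarks

Under the stated conditions, the gradient learner is strongly consistent exactly when its total step size is infinite. It matches the batch learner exactly when the step size accumulated over each window $[t,(1+h)t)$ diverges. The choice $C/t$ meets the first requirement but not the second, and Theorem 3 quantifies the loss. Our results concern fixed dimensions, fixed slices and known $K$. They do not cover the perturbation algorithm of Cai, Li and Zhu (2020).

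## Appendix A. Technical Lemmas

The letter $c$ denotes a positive constant that may change from line to line. Put $\varepsilon_t=\|Q\widehat M_t\|$.

**Lemma 6** *Under (A1)–(A3), $Qm_t=0$ and $\sup_t\|m_t\|<\infty$. Almost surely, $\bar x_t-\mu$, $\widehat\Sigma_t-\Sigma$, $\widehat m_t-m_t$ and $\varepsilon_t$ tend to zero, and $\liminf_t\lambda_{\min}(B^\top\widehat M_tB)=\lambda_*$. Under (A1)(i) and $E|x_1|^4<\infty$, these four errors are $O(\delta_t)$ almost surely.*

*Proof* By linearity, $E(x_t-\mu\mid B^\top x_t)=\Sigma B(B^\top\Sigma B)^{-1}B^\top(x_t-\mu)$. Together with (1), this places the columns of $\operatorname{cov}(x_t,y_t)$ in $\Sigma\mathcal S$, as in Li (1991). Hence $Qm_t=0$. Boundedness follows from $|y_t|=1$.

In case (ii) the limits follow from the ergodic theorem. In case (i) they follow from the i.i.d. strong law, and from Kolmogorov's strong law for the independent matrices $(x_i-\mu)y_i^\top$, whose variances are bounded.

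With four moments, the Hartman–Wintner law gives the rate for $\bar x_t$ and $\widehat\Sigma_t$. Next truncate $(x_i-\mu)y_i^\top$ to the event $|x_i-\mu|\le i^{1/4}$. Almost surely only finitely many terms change, and the sum of the first $t$ means changes by $O(t^{1/4})$. By the maximal form of Bernstein's inequality, for $c$ large, the probability that a centered truncated partial sum up to time $2^k$ exceeds $c(2^k\log k)^{1/2}$ is $O(k^{-2})$. The Borel–Cantelli lemma completes the proof. ∎

Call $(b_t)$ a *forward solution* and $(\ell_t)$ an *adjoint solution* if

$$b_{t+1}=(I+\gamma_t\widehat M_t)b_t,\qquad \ell_t=(I+\gamma_t\widehat M_t)\ell_{t+1}.$$

The factors are invertible, so a solution is determined by its value at one time. The product $\ell_t^\top b_t$ does not depend on $t$. Each of the relations $b_t\in\operatorname{span}(\widehat B_t)$ and $\ell_t\perp\operatorname{span}(\widehat B_t)$ holds at all times if it holds at one.

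**Lemma 7** *Let $\sum_t\gamma_t=\infty$ and $\lambda=\lambda_*/2$, and fix a stream for which the limits in Lemma 6 hold.*

*(a) There is a subspace $\mathcal N$ of dimension at most $p-K$, not depending on $\widehat B_{t_0}$, such that $\widehat P_t\to P$ whenever $\operatorname{span}(\widehat B_{t_0})\cap\mathcal N=\{0\}$.*

*(b) Suppose $\widehat P_t\not\to P$, and let $u_n$ minimize $|Pu|$ over unit vectors in $\operatorname{span}(\widehat B_n)$. For every $\eta>0$ and all large $n$, there is a forward solution in $\operatorname{span}(\widehat B_t)$ with $|b_n|=1$, $|b_n-u_n|\le\eta$ and $|Pb_t|\le\eta|b_t|$ for all $t\ge n$.*

*(c) Suppose $\widehat P_t\not\to P$. There is a nonzero adjoint solution orthogonal to $\operatorname{span}(\widehat B_t)$ with $|\ell_t|\ge(1+\lambda\gamma_t)|\ell_{t+1}|$ for all large $t$.*

*Proof* For $v\ne0$ put $r(v)=|Qv|/|Pv|\in[0,\infty]$. For $\kappa\ge1$ choose $T_\kappa\ge t_0$ such that $B^\top\widehat M_tB\succeq\lambda I$ and $\varepsilon_t\le\lambda/(8\kappa)$ for $t\ge T_\kappa$. If $t\ge T_\kappa$, $r(v)\le\kappa$ and $v^+=(I+\gamma_t\widehat M_t)v$, then

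$$|Pv^+|\ge(1+\lambda\gamma_t/2)|Pv|,\qquad |Qv^+|\le|Qv|+2\kappa\gamma_t\varepsilon_t|Pv|.$$

With $\alpha_t=\lambda\gamma_t/(2+\lambda\gamma_t)$, it follows that

$$r(v^+)\le(1-\alpha_t)r(v)+\alpha_t\,4\kappa\varepsilon_t/\lambda. \tag{4}$$

Here $4\kappa\varepsilon_t/\lambda\le1/2$ and $\sum_t\alpha_t=\infty$.

Consider a nonzero forward solution. If $r(b_t)\le\kappa$ for some $\kappa$ and some $t\ge T_\kappa$, then (4) gives $r(b_t)\to0$. Call such a solution *fast*. Otherwise $r(b_t)>\kappa$ for all $\kappa$ and all $t\ge T_\kappa$, and we call it *slow*. Thus $|Pb_t|/|b_t|\to0$ uniformly over slow solutions.

A fast solution eventually has norm at least a constant times $\prod_{s<t}(1+\lambda\gamma_s/2)$. A slow solution satisfies $|\widehat M_tb_t|=o(|b_t|)$, so its norm is of smaller order than this product. Therefore the slow solutions, with zero, form a vector space. Let $\mathcal N$ be the space of their initial values. No slow solution lies in $\mathcal S$ at time $T_1$, so $\dim\mathcal N\le p-K$.

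Now let $\mathcal L$ be any vector space of solutions whose nonzero members are fast. The sets $\{b\in\mathcal L:|b_{t_0}|=1,\ r(b_t)\ge1\}$, $t\ge T_1$, are compact, decrease by (4), and have empty intersection. One of them is therefore empty, and (4) gives $r(b_t)\to0$ uniformly on $\mathcal L\setminus\{0\}$. This proves (a).

If $\widehat P_t\not\to P$, the solutions in $\operatorname{span}(\widehat B_t)$ include a slow one, so $|Pu_n|\to0$. Split this space of solutions into its slow subspace and a fixed complement $\mathcal L$, and write $u_n=u_n^{s}+u_n^{f}$ accordingly. The two uniform limits above show that the two subspaces become orthogonal, so both components are bounded. Then $Pu_n^f=Pu_n-Pu_n^s\to0$, and hence $u_n^f\to0$. The solution through $u_n^s/|u_n^s|$ proves (b).

For (c), the slow solution gives $\|Q\widehat P_t\|\ge2^{-1/2}$ for $t\ge T_1$. Projections of equal rank satisfy $\|P(I-\widehat P_t)\|=\|Q\widehat P_t\|$. So there is a nonzero $v\perp\operatorname{span}(\widehat B_t)$ with $r(v)\le1$. By (4), the adjoint solution with $\ell_t=v$ has $r(\ell_s)\le1$ for $T_1\le s\le t$.

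Normalize these solutions at $T_1$ and let $t\to\infty$ along a convergent subsequence. The limit is a nonzero adjoint solution, orthogonal to $\operatorname{span}(\widehat B_s)$, with $r(\ell_s)\le1$ for all $s\ge T_1$. Iterating (4) backward from infinity gives $r(\ell_t)\le\sup_{s\ge t}4\varepsilon_s/\lambda\to0$. Hence $\ell_{t+1}^\top\widehat M_t\ell_{t+1}\ge\lambda|\ell_{t+1}|^2$ for large $t$, and (c) follows from the Cauchy–Schwarz inequality. ∎

Let $d_1,\dots,d_K$ be the columns of $\Sigma B(B^\top\Sigma B)^{-1}$. They satisfy $\Sigma^{-1}d_j\in\mathcal S$ and $Pd_j=\beta_j$. For $0<\eta\le1$, call a stream *$(n,\eta)$-regular* if, for every $t\ge n$, the matrix $\widehat\Sigma_t$ is invertible and

$$|\bar x_t-\mu|+\|\widehat\Sigma_t^{-1}-\Sigma^{-1}\|+\|\widehat m_t-m_t\|\le\eta .$$

Such a stream has $\|\widehat m_t\|\le c$ and $\|Q\widehat m_t\|\le\eta$ for $t\ge n$.

**Lemma 8** *Consider two $(n,\eta)$-regular streams, the second marked by primes. Suppose they agree except that $x_n'=x_n+\theta d_j$ with $\theta\neq0$, and that $|x_n-\mu|,|x_n'-\mu|\le R$ for some $R\ge1$. Then for all $t\ge n$, all $w$, and all $v$ with $|Pv|\le\eta|v|$,*

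$$\Big|\frac t\theta\,w^\top(\widehat M_t'-\widehat M_t)v+\{v^\top\Sigma^{-1}(x_n-\mu)\}\,d_j^\top\widehat M_t'w\Big|\le cR\eta|v||w|,$$

*where $c$ does not depend on the streams or on $n,t,\theta,R,\eta$.*

*Proof* Direct expansion gives

$$t(\widehat\Sigma_t'-\widehat\Sigma_t)=\theta\{d_j(x_n'-\bar x_t')^\top+(x_n-\bar x_t)d_j^\top\},\qquad 
t(\widehat\Sigma_t'\widehat m_t'-\widehat\Sigma_t\widehat m_t)=\theta d_j(y_n-\bar y_t)^\top .$$

Put $\rho=y_n-\bar y_t-\widehat m_t'^\top(x_n'-\bar x_t')$. These two identities yield

$$\Delta:=\frac t\theta(\widehat m_t'-\widehat m_t)=\widehat\Sigma_t^{-1}\{d_j\rho^\top-(x_n-\bar x_t)d_j^\top\widehat m_t'\},$$

with $|\rho|+\|\Delta\|\le cR$. Since $(t/\theta)(\widehat M_t'-\widehat M_t)=\widehat m_t'\Delta^\top+\Delta\widehat m_t^\top$,

$$\frac t\theta w^\top(\widehat M_t'-\widehat M_t)v
=(v^\top\widehat\Sigma_t^{-1}d_j)\,\rho^\top\widehat m_t'^\top w
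-\{v^\top\widehat\Sigma_t^{-1}(x_n-\bar x_t)\}d_j^\top\widehat M_t'w
+w^\top\Delta\,\widehat m_t^\top v .$$

Because $\Sigma^{-1}d_j\in\mathcal S$ and $\|Q\widehat m_t\|\le\eta$, both $|v^\top\widehat\Sigma_t^{-1}d_j|$ and $|\widehat m_t^\top v|$ are at most $c\eta|v|$. This bounds the first and third terms. Replacing $(\widehat\Sigma_t,\bar x_t)$ by $(\Sigma,\mu)$ inside the braces costs at most $cR\eta|v||w|$. ∎

For the rates, fix $\lambda>0$ and put

$$q_{s,t}=\prod_{s\le i<t}(1+\lambda\gamma_i)^{-1},\qquad w_{s,t}=q_{s+1,t}-q_{s,t}.$$

The recursion $(1+\lambda\gamma_t)z_{t+1}=z_t+\lambda\gamma_tf_t$ has the solution

$$z_t=q_{T,t}z_T+\sum_{T\le s<t}w_{s,t}f_s, \tag{5}$$

whose coefficients are nonnegative and sum to one. Suppose that, for some $\kappa>0$,

$$q_{s,t}\le c(s/t)^\kappa\quad\text{for all }t_0\le s\le t. \tag{6}$$

Then the indices $2^{-k-1}t\le s<2^{-k}t$ carry total weight at most $c2^{-k\kappa}$. Summing over $k$ gives

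$$\sum_{t_0\le s<t}w_{s,t}s^{-\alpha}=O(t^{-\alpha}),\qquad 0\le\alpha<\kappa. \tag{7}$$

**Lemma 9** *Assume (A1)(i), (A2)–(A4) and $E|x_1|^4<\infty$. If (6) holds for some $\lambda\in(0,\lambda_*)$, then $\|Z_t\|=O(\delta_t+t^{-\alpha})$ almost surely for each $0<\alpha<\kappa$.*

*Proof* Condition (6) forces $\sum_t\gamma_t=\infty$. By Theorem 1, whose proof uses only Lemmas 6–8, we have $\widehat P_t\to P$ and $Z_t\to0$ almost surely. For large $t$, recursion (2) reads

$$Z_{t+1}(I+\gamma_tD_t)=Z_t+\gamma_tN_t,\qquad D_t=B^\top\widehat M_t(B+VZ_t),\quad N_t=V^\top\widehat M_t(B+VZ_t). \tag{8}$$

Eventually the symmetric part of $D_t$ is at least $\lambda I$ and $\|N_t\|\le2\varepsilon_t$. Hence

$$(1+\lambda\gamma_t)\|Z_{t+1}\|\le\|Z_t\|+2\gamma_t\varepsilon_t. \tag{9}$$

Now use (5), (7) and $\varepsilon_t=O(\delta_t)$. If $\kappa>1/2$, apply (7) with exponent $1/2$ and use the monotonicity of $\log\log s$. If $\kappa\le1/2$, use $\delta_s=O(s^{-\alpha})$. ∎

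**Lemma 10** *Assume (A1)–(A4), i.i.d. observations and $E|x_1|^4<\infty$, and put $\bar\psi_t=t^{-1}\sum_{i\le t}\psi_i$.*

*(a) Almost surely, $\widetilde Z_t=\bar\psi_t+O(\delta_t^2)$ and $\varepsilon_t\le c\|\bar\psi_t\|+O(\delta_t^2)$.*

*(b) If (6) holds for some $\lambda\in(0,\lambda_K)$, there is $\nu\in(0,1/2)$ such that the columns of $Z_t$ satisfy*

$$(1+\lambda_j\gamma_t)z_{t+1,j}=z_{t,j}+\lambda_j\gamma_t\{\bar\psi_{t,j}+O(t^{-1/2-\nu})\}\quad\text{a.s.} \tag{10}$$

*(c) If $x_1$ has a density, then $\Omega$ is positive definite.*

*Proof* The variables $e_i$ and $(x_i-\mu)e_i^\top$ are centered and square integrable. The Hartman–Wintner law gives

$$\widehat m_t-m=\widehat\Sigma_t^{-1}\frac1t\sum_{i\le t}(x_i-\bar x_t)e_i^\top=\Sigma^{-1}\frac1t\sum_{i\le t}(x_i-\mu)e_i^\top+O(\delta_t^2).$$

Since $V^\top m=0$, we obtain

$$V^\top\widehat M_tB=\bar\psi_t\Lambda+O(\delta_t^2),\qquad V^\top\widehat M_tV=O(\delta_t^2),\qquad B^\top\widehat M_tB=\Lambda+O(\delta_t).$$

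This bounds $\varepsilon_t$. It also shows that, for any bounded sequence in place of $Z_t$, the matrices in (8) satisfy $N_t=\bar\psi_t\Lambda+O(\delta_t^2)$ and $D_t=\Lambda+O(\delta_t)$.

The batch eigenspace converges to $\mathcal S$ because $\lambda_K>0=\lambda_{K+1}(M)$. Its invariance under $\widehat M_t$ means that $\widetilde Z_tD_t=N_t$, with $D_t$ and $N_t$ evaluated at $\widetilde Z_t$. This proves (a).

For (b), rewrite (8) as $Z_{t+1}(I+\gamma_t\Lambda)=Z_t+\gamma_t\{N_t-Z_{t+1}(D_t-\Lambda)\}$. By Lemma 9, $Z_t=O(t^{-\alpha})$ for some $\alpha\in(0,1/2)$, and any $\nu\in(0,\alpha)$ will do.

For (c), put $z=B^\top(x_1-\mu)$ and $w=V^\top\Sigma^{-1}(x_1-\mu)$. If both vanish, then $(x_1-\mu)^\top\Sigma^{-1}(x_1-\mu)=0$. Thus $(z,w)$ is an invertible affine function of $x_1$ and has a density. Let $A\ne0$. On $\{Y_1\in I_h\}$ we have $\operatorname{tr}(A^\top\psi_1)=w^\top A(k_h-z)$ for a constant vector $k_h$. This is a nonzero polynomial in $(z,w)$. So the centered variable $\operatorname{tr}(A^\top\psi_1)$ is almost surely nonzero, and its variance is positive. ∎

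## Appendix B. Proof of Theorem 1

Put $\lambda=\lambda_*/2$. When $\sum_t\gamma_t<\infty$ and $\widehat M_t$ is bounded, the products

$$\Phi_t=\lim_{s\to\infty}(I+\gamma_s\widehat M_s)\cdots(I+\gamma_t\widehat M_t)$$

exist and are invertible. In that case $\operatorname{span}(\widehat B_t)$ converges to $\operatorname{span}(\Phi_n\widehat B_n)$, for any $n\ge t_0$.

**The case (A4)(b).** Condition on the stream. The span of a matrix with a density almost surely meets a given subspace of dimension at most $p-K$ only at zero. It also almost surely differs from a given subspace of dimension $K<p$. Apply the first fact to $\mathcal N$ from Lemma 7 when the sum diverges, and the second to $\Phi_{t_0}^{-1}\mathcal S$ when it converges.

Assume (A4)(a) from now on.

**Two consequences of the density.** First, suppose that, whenever $U$, all the $y_t$ and all the $x_t$ with $t\ne n$ are fixed, an event contains at most one value of $x_n$ on each line parallel to $d_j$. By Fubini's theorem its sections are Lebesgue null, so it has probability zero. The events used below are projections of Borel sets and hence universally measurable.

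Second, let $\mathcal F_n$ be generated by $U$ and $\{(x_t,y_t):t\le n\}$, including nonpositive times under (A1)(ii). The conditional law of $x_n$ given $\mathcal F_{n-1}$ has a density, and the distribution of this random law does not depend on $n$. A law with a density gives uniformly small mass to thin slabs. By dominated convergence, there is a function $\varphi(R)\to0$, as $R\to\infty$, such that

$$\Pr\{|x_n-\mu|>R\ \text{ or }\ |u^\top\Sigma^{-1}(x_n-\mu)|<2/R\}\le\varphi(R) \tag{11}$$

for all $n$ and all $\mathcal F_{n-1}$-measurable unit vectors $u$.

Fix $R\ge1$. Below, $\eta$ is a sufficiently small constant multiple of $R^{-2}$. The constants $c$ do not depend on $n$, $R$ or $\eta$.

**Divergent sum, step 1: a lower bound.** Let $n>t_0$. Consider an $(n,\eta)$-regular stream and an adjoint solution with

$$|\ell_n|=1,\qquad \ell_n\perp\operatorname{span}(\widehat B_n),\qquad |\ell_t|\ge(1+\lambda\gamma_t)|\ell_{t+1}|\quad(t\ge n). \tag{12}$$

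Then $\ell_t\to0$. Define

$$g(\ell)=\sum_{t\ge n}\frac{\gamma_t}t\widehat M_t\ell_{t+1},\qquad \tau(\ell)=\sum_{t\ge n}\frac{\gamma_t}t|\ell_{t+1}|\in(0,\infty).$$

Since $\gamma_t\widehat M_t\ell_{t+1}=\ell_t-\ell_{t+1}$, summation by parts gives

$$|g(\ell)|=\Big|\frac{\ell_n}n-\sum_{t>n}\frac{\ell_t}{t(t-1)}\Big|
\ge\frac{|\ell_n|}n-\sum_{t>n}\frac{|\ell_t|}{t(t-1)}
=\sum_{t\ge n}\frac{|\ell_t|-|\ell_{t+1}|}t\ge\lambda\tau(\ell).$$

Also $|Qg(\ell)|\le c\eta\tau(\ell)$, and $d_j^\top g=\beta_j^\top g+d_j^\top Qg$. For small $\eta$ there is therefore an index $j$ with

$$|d_j^\top g(\ell)|\ge\frac{\lambda\tau(\ell)}{2\sqrt K}. \tag{13}$$

Let $E_{n,j}$ be the event that all of the following hold:

- the stream is $(n,\eta)$-regular and $|x_n-\mu|\le R$;
- some adjoint solution satisfies (12) and (13);
- some forward solution has $b_n\in\operatorname{span}(\widehat B_n)$, $|b_n|=1$, $|b_n^\top\Sigma^{-1}(x_n-\mu)|\ge1/R$, and $|Pb_t|\le\eta|b_t|$ for all $t\ge n$.

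**Step 2: the event $E_{n,j}$ is null.** Suppose two outcomes in $E_{n,j}$ differ only through $x_n'=x_n+\theta d_j$, with $\theta\ne0$. Take $b$ from the first and $\ell'$ from the second. The matrix $\widehat B_n$ uses only observations before time $n$, so it is the same for both. Hence $\ell_n'^\top b_n=0$.

Regularity gives $|\widehat M_tb_t|\le\zeta|b_t|$ for $t\ge n$, where $\zeta=c\eta$. We may assume $\eta\le\zeta\le\lambda/2$. Put

$$G_t=\prod_{n\le s<t}(1+\zeta\gamma_s),\qquad L_t=\prod_{n\le s<t}(1+\lambda\gamma_s).$$

Then $|b_t|\le G_t$, $|b_t-b_n|\le G_t-1$ and $|\ell_t'|\le1/L_t$. Since $\sum_t\gamma_t=\infty$, we have $G_t/L_t\to0$, so $\ell_t'^\top b_t\to0$. The two recursions give

$$\ell_t'^\top b_t-\ell_{t+1}'^\top b_{t+1}=\gamma_t\,\ell_{t+1}'^\top(\widehat M_t'-\widehat M_t)b_t.$$

Summing yields the exact identity

$$\sum_{t\ge n}\gamma_t\,\ell_{t+1}'^\top(\widehat M_t'-\widehat M_t)b_t=0. \tag{14}$$

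Divide (14) by $\theta$ and apply Lemma 8 with $v=b_t$ and $w=\ell_{t+1}'$. Then replace $b_t$ by $b_n$ in the leading term. With $\pi_t=\gamma_t|\ell_{t+1}'|$ and $f_t=(1+\zeta)G_t-1$, which is at least $\eta|b_t|+|b_t-b_n|$, we get

$$|b_n^\top\Sigma^{-1}(x_n-\mu)|\,|d_j^\top g(\ell')|\le cR\sum_{t\ge n}\frac{\pi_tf_t}t. \tag{15}$$

To bound the right side, note the telescoping sums

$$\sum_{t\ge n}\frac{\gamma_tG_t}{L_{t+1}}=\frac1{\lambda-\zeta},\qquad \sum_{t\ge n}\frac{\gamma_t}{L_{t+1}}=\frac1\lambda.$$

They imply $\sum_t\pi_tf_t\le(1+\zeta)/(\lambda-\zeta)-1/\lambda\le c\eta$. Moreover $\ell_n'=\sum_{t\ge n}\gamma_t\widehat M_t'\ell_{t+1}'$, so $1/c\le\sum_t\pi_t\le1/\lambda$. The sequence $f_t$ increases and $1/t$ decreases. Chebyshev's sum inequality therefore gives

$$\sum_t\frac{\pi_tf_t}t\le\frac{(\sum_t\pi_t/t)(\sum_t\pi_tf_t)}{\sum_t\pi_t}\le c\eta\,\tau(\ell').$$

Combining this with (13) and (15), we obtain $\lambda/(2R\sqrt K)\le cR\eta$. This is false for our choice of $\eta$. Thus $E_{n,j}$ contains at most one point on each line, and $\Pr(E_{n,j})=0$.

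**Step 3: conclusion.** Choose the vector $u_n$ of Lemma 7(b) to be $\mathcal F_{n-1}$-measurable, and take $\eta\le(R^2\|\Sigma^{-1}\|)^{-1}$. By Lemmas 6 and 7 and Step 1, almost every outcome with $\widehat P_t\not\to P$ belongs, for all large $n$, either to $\bigcup_jE_{n,j}$ or to the event in (11) with $u=u_n$. Fatou's lemma gives $\Pr(\widehat P_t\not\to P)\le\varphi(R)$. Now let $R\to\infty$.

**Convergent sum.** Fix a unit vector $v\perp\mathcal S$. Take $n>t_0$ so large that, for all $t\ge n$, we have $\beta_1^\top M_t\beta_1\ge\lambda$, and every $(n,\eta)$-regular stream has $\Phi_t$ and $\Phi_t^{-1}$ within $\eta/2$ of $I$. Let $E_n$ be the event that the stream is $(n,\eta)$-regular, $\widehat P_t\to P$, $|x_n-\mu|\le R$ and $|v^\top\Sigma^{-1}(x_n-\mu)|\ge1/R$.

Suppose two outcomes in $E_n$ differ only through $x_n'=x_n+\theta d_1$, with $\theta\ne0$. Put $\ell_t=\Phi_t^\top v$ and $b_t'=(\Phi_t')^{-1}\beta_1$. Both $\Phi_n$ and $\Phi_n'$ map $\operatorname{span}(\widehat B_n)$ onto $\mathcal S$, so $\ell_n^\top b_n'=0$. Also $\ell_t^\top b_t'\to v^\top\beta_1=0$. As in (14),

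$$\sum_{t\ge n}\gamma_t\,b_t'^\top(\widehat M_t'-\widehat M_t)\ell_{t+1}=0.$$

On the other hand, Lemma 8 and $d_1^\top M_t=\beta_1^\top M_t$ give

$$\Big|\frac t\theta\,b_t'^\top(\widehat M_t'-\widehat M_t)\ell_{t+1}+\{v^\top\Sigma^{-1}(x_n-\mu)\}\beta_1^\top M_t\beta_1\Big|\le cR\eta<\frac\lambda R .$$

All terms of the series thus have the same strict sign, a contradiction. Hence $\Pr(E_n)=0$. Lemma 6, (11) and Fatou's lemma now give $\Pr(\widehat P_t\to P)\le\varphi(R)$ for every $R$, which completes the proof. ∎

## Appendix C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Choose $\lambda<\lambda_*$ and $\kappa$ with $a<\kappa<C\lambda$. For large $i$ we have $1+\lambda\gamma_i\ge(1+1/i)^\kappa$, which gives (6). Apply Lemma 9, noting that $\|\widehat P_t-P\|\le\|Z_t\|$ for large $t$. ∎

**Proof of Theorem 3.** The last assertion is Lemma 10(c). For the others, put $\Psi_t=t\bar\psi_t$, fix a column $j$, and write $a=a_j$. For a suitable constant $c_j>0$,

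$$\Pi_t:=c_j\prod_{t_0\le s<t}(1+\lambda_j\gamma_s)=t^a\{1+O(t^{-1})\}.$$

Condition (6) holds as in the preceding proof. Multiplying (10) by $\Pi_t$ gives

$$\Pi_{t+1}z_{t+1,j}-\Pi_tz_{t,j}=a\,t^{a-2}\Psi_{t,j}+O(t^{a-3/2-\nu})\quad\text{a.s.} \tag{16}$$

*Columns with $a>1/2$.* Summing (16) yields, almost surely,

$$\sqrt t\,z_{t,j}=\frac at\sum_{s\le t}(s/t)^{a-2}\,\frac{\Psi_{s,j}}{\sqrt t}+o(1). \tag{17}$$

In particular, $z_{t,j}=O(\delta_t)$.

We use the following form of the theorems of Donsker and Strassen (Strassen, 1964; for vectors, see Philipp, 1979). Let $X_t$ interpolate linearly the values $X_t(s/t)=t^{-1/2}\operatorname{vec}\Psi_s$. Let $X$ be Brownian motion with covariance $\Omega$, and let $T$ be a continuous linear map from continuous paths on $[0,1]$ to a Euclidean space. Then

$$TX_t\Rightarrow TX,\qquad \limsup_t\frac{|TX_t|^2}{2\log\log t}=\|\operatorname{cov}(TX)\|\quad\text{a.s.}$$

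For $\epsilon>0$, the terms in (17) with $s\le\epsilon t$ have total $L^1$ norm at most $c\epsilon^{a-1/2}$. By the Hartman–Wintner law, the same bound holds almost surely for the upper limit of their norm divided by $(\log\log t)^{1/2}$. The remaining terms equal $a\int_\epsilon^1u^{a-2}X_{t,j}(u)\,du+o(1)$ almost surely.

If $a_K>1/2$, apply the two limit theorems jointly to all columns and let $\epsilon\to0$. The limiting covariance blocks are

$$a_ja_k\int_0^1\!\!\int_0^1u^{a_j-2}v^{a_k-2}\min(u,v)\,du\,dv\;\Omega_{jk}=\frac{a_j+a_k}{a_j+a_k-1}\Omega_{jk}.$$

This proves (i).

*Columns with $a=1/2$.* The errors in (16) are summable, and $\frac12s^{-3/2}=s^{-1/2}-(s+1)^{-1/2}+O(s^{-5/2})$. Summation by parts gives

$$\sqrt t\,z_{t,j}=\sum_{i\le t}i^{-1/2}\psi_{i,j}+O\{(\log\log t)^{1/2}\}\quad\text{a.s.}$$

If $a_K=1/2$, the other columns are $O(\delta_t)$ and are negligible. Since $\sum_{i\le t}i^{-1}\sim\log t$, Lindeberg's theorem gives the normal limit in (ii).

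For the almost sure statement, let $\chi_i$ be a fixed linear functional of the critical columns of $\psi_i$, with variance $\sigma^2>0$. Truncate $\chi_i$ at $\sqrt i$ and recenter. Since $E\chi_1^2<\infty$, this changes $\sum_{i\le t}i^{-1/2}\chi_i$ by $O(1)$ almost surely. The new summands are independent, centered and bounded by $2$, with total variance $s_t^2\sim\sigma^2\log t$. By Kolmogorov's law of the iterated logarithm, their sum divided by $(2s_t^2\log\log s_t^2)^{1/2}$ has upper limit one. Functionals of variance zero vanish almost surely. Applying this along finer and finer finite nets of the unit sphere completes (ii).

*Columns with $a<1/2$.* The right side of (16) is absolutely summable, so $t^az_{t,j}$ converges almost surely. Together with the two previous cases, this shows that $t^{a_K}Z_t$ converges when $a_K<1/2$.

It remains to show that the last column $W_K$ of the limit is nonzero. Take $j=K$ and put $k_i=a\sum_{s\ge i}s^{a-2}\sim a\,i^{a-1}/(1-a)$. Sum (16) from $t$ to infinity, and sum by parts using $k_s\Psi_s\to0$. This gives

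$$W_K=\{\Pi_tz_{t,K}+k_t\Psi_{t,K}\}+\sum_{i>t}k_i\psi_{i,K}+o(t^{a-1/2})\quad\text{a.s.}$$

Choose $u$ with $u^\top\Omega_{KK}u>0$. Then $t^{1/2-a}u^\top W_K=A_t+J_t+o(1)$, where $A_t$ comes from the braces and is $\mathcal F_t$-measurable, and $J_t$ is independent of $\mathcal F_t$. By Lindeberg's theorem, $J_t$ converges in law to a nondegenerate normal variable, so its distribution function converges uniformly. For every $\epsilon>0$,

$$\Pr(u^\top W_K=0)\le\limsup_t\,\sup_{r\in\mathbb R}\Pr(|r+J_t|\le\epsilon)\le c\epsilon .$$

This proves (iii). ∎

## Appendix D. Proof of Theorem 4

Near $\mathcal S$, the projection and the coordinate $Z$ are smooth functions of each other. By Lemma 10(a), when $\widehat P_t\to P$ the asserted equivalence is the same as

$$\sqrt t(Z_t-\bar\psi_t)\to0\quad\text{in probability}. \tag{18}$$

The normal limit follows from (18).

**Sufficiency.** Under (3), for every $\lambda>0$ and $h>0$ we have $q_{\lceil t/(1+h)\rceil,t}\to0$. In particular $q_{s,2s}\to0$, so (6) holds for every $\kappa$. Theorem 1 gives $\widehat P_t\to P$. Take $\lambda=\lambda_j$ in the weights. By (5), (7) and (10),

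$$z_{t,j}-\bar\psi_{t,j}=\sum_{t_0\le s<t}w_{s,t}(\bar\psi_{s,j}-\bar\psi_{t,j})+o(t^{-1/2})\quad\text{a.s.}$$

We have $E|\bar\psi_{s,j}-\bar\psi_{t,j}|^2=(1/s-1/t)\operatorname{tr}\Omega_{jj}$. Splitting the sum at $t/(1+h)$ and using the Cauchy–Schwarz inequality, we bound $\sqrt t$ times its $L^1$ norm by

$$c\sum_sw_{s,t}\Big(\frac ts-1\Big)^{1/2}\le c\sqrt h+c\,q_{\lceil t/(1+h)\rceil,t}^{1/2}\Big(\sum_sw_{s,t}\frac ts\Big)^{1/2}.$$

The last sum is bounded by (7). Letting $t\to\infty$ and then $h\to0$ proves (18).

**Necessity.** Suppose the two learners are equivalent. If $\sum_t\gamma_t$ were finite, Appendix B would show that $\widehat P_t$ converges almost surely to a limit different from $P$, while $\widetilde P_t\to P$. So the sum diverges, $\widehat P_t\to P$, and (18) holds.

Suppose (3) fails. Then there are $h\in(0,1/2]$ and $A<\infty$ such that $\sum_{t\le s<(1+h)t}\gamma_s\le A$ for infinitely many $t$. Fix an integer $L$ and divide each such window into $L$ nearly equal parts. This produces integers $u<v\le2u$, with $u\to\infty$, such that

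$$\sum_{u\le s<v}\gamma_s\le\frac AL,\qquad 1-\frac uv\ge\frac h{3L}.$$

Relations (8) and (9) require only $\widehat P_t\to P$. They show that, almost surely for large $s$,

$$\|Z_{s+1}\|\le\max(\|Z_s\|,c\varepsilon_s),\qquad \|Z_{s+1}-Z_s\|\le c\gamma_s(\|Z_{s+1}\|+\varepsilon_s).$$

By (18) and Lemma 10(a), it follows that

$$\sqrt u\,\|\bar\psi_v-\bar\psi_u\|\le\frac{cA}L\,\sqrt u\max_{u\le s\le2u}\|\bar\psi_s\|+o_P(1).$$

By Kolmogorov's maximal inequality, the right side is at most $c'A/L$ with probability at least $3/4$ for large $u$, where $c'$ does not depend on $L$.

Now choose an entry of $\psi_1$ with variance $\sigma^2>0$. The corresponding entry of $(\bar\psi_v-\bar\psi_u)/(1/u-1/v)^{1/2}$ converges in law to $N(0,\sigma^2)$. So the left side exceeds $(\sigma/4)\{h/(3L)\}^{1/2}$ with probability at least $3/4$ for large $u$. These two bounds are incompatible when $L$ is large. ∎

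## Appendix E. Proof of Proposition 5

Let $x$ be uniform on the four points $(2,0,0)$, $(-2,0,0)$, $(0,1,1)$ and $(0,1,-1)$. Set $Y=1$ at the first point and $Y=2$ at the second. At the other two, let $Y$ be $3$ or $4$ according to a fair coin. Use one slice for each value, and let $B$ consist of the first two coordinate vectors. Then (1) holds and $E(X_3\mid X_1,X_2)=0$.

The four points are affinely independent. Once all have appeared, least squares interpolates the four cell means. If $f_+$ and $f_-$ are the observed proportions of $Y=3$ at the last two points, and $f=(f_++f_-)/2$, the rows of $\widehat m_t$ are

$$\tfrac14(1,-1,0,0),\qquad(-\tfrac12,-\tfrac12,f,1-f),\qquad\tfrac12(f_+-f_-)(0,0,1,-1).$$

Setting $f_\pm=1/2$ gives $M=\operatorname{diag}(1/8,1,0)$, so (A1)–(A3) hold with $K=2$. The first row is always orthogonal to the other two. Hence the plane of the last two coordinates is invariant under every such $\widehat M_t$.

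With positive probability, all four points have appeared by time $t_0$, with $f_+=1$ and $f_-=0$. Then $\widehat M_{t_0}=\operatorname{diag}(1/8,1,1/2)$. The learner starts in that invariant plane and never leaves it. ∎
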